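\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\var}{\mbox{\sc var}}
\newcommand{\cov}{\mbox{\sc cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent{\sc Proof}. }
\newcommand{\done}{\hfill$\blacksquare$\par\vspace{2ex}}

\newtheorem{thm}{\sc THEOREM}
\newtheorem{lem}{\sc LEMMA}
\newtheorem{cor}{\sc COROLLARY}

\begin{document}
\begin{center}
{\Large\bf Convex Information and Dispersion:\\[1ex]
A Converse to Caffarelli's Contraction Theorem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{{\sc Summary}}

One distribution is less dispersed than another if it is the image of
the other under a 1-Lipschitz map. On the line, every log-concave
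distribution becomes less dispersed when it is conditioned on an
interval. In any dimension, a normal distribution becomes less dispersed
when it is conditioned on a convex set, by Caffarelli's contraction
theorem. We prove the converse in dimension at least two, for locally
bounded densities that are positive and continuous on an open convex set
and vanish elsewhere. This class contains all log-concave densities. If
every convex conditioning of such a distribution is less dispersed than
the distribution itself, then the distribution is normal. The maps are
arbitrary: they need not be optimal, monotone or injective. If the
comparison is required only for real-valued Lipschitz statistics, the
distribution must have an independent normal coordinate, but need not be
normal.

\vspace{2ex}
\noindent
{\small Keywords and phrases: Characterization of the normal
distribution, Contraction, Convex set, Dispersion order, Localization,
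Log-concavity, Partial monotonicity, Spread constant.}

\section{Introduction}

Learning that a random quantity lies in a given set ought to leave us
less uncertain about it. For a real variable and an interval, this
principle is well understood. Mailhot (1987) shows that if the density is
log-concave, the conditional distribution decreases in the dispersion
order as the interval shrinks. Burdett (1996) and Chen (2013)
characterize the monotonicity of the conditional variance. Chen calls
monotonicity over nested intervals {\it partial monotonicity}, and proves
it under log-concavity for several uncertainty measures based on the
difference of two independent copies. He closes by conjecturing, without
fixing a formulation, that results of this kind extend to random vectors.

The dispersion order has a standard multivariate form (Giovagnoli and
Wynn, 1995): $Y$ is less dispersed than $X$ if $Y$ is distributed as
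$T(X)$ for some map $T$ that does not increase Euclidean distances. This
order implies the comparison of total variances, and of
$E\varphi(|X_1-X_2|)$ for independent copies and every increasing
$\varphi$. With convex sets in place of intervals, the normal case is a
celebrated theorem. Caffarelli (2000) proves that a normal distribution
can be contracted onto each of its log-concave perturbations, and hence
onto its restriction to any convex set. Mailhot's theorem suggests that
many other distributions might share this property.

Earlier work gives partial evidence in both directions. Rademacher (2012)
shows that the covariance determinant of the uniform distribution on a
convex body is monotone under inclusion only in dimensions one and two.
Fradelizi, Gavalakis, and Rapaport (2026) prove that truncation lowers
the R\'enyi entropies of a log-concave variable, and give multivariate
counterexamples. On the positive side, Kim and Milman (2012) extend
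Caffarelli's theorem to certain non-normal distributions when the
perturbation has suitable symmetries. Ammari and Figalli (2026) and Ruan
(2027) obtain Lipschitz transport maps for other pairs of densities.

The result closest to a converse that we know is due to Kolesnikov
(2001), who shows that only Ornstein--Uhlenbeck diffusions preserve
log-concavity. As Kim and Milman point out, this limits their
construction of contractions by a heat flow. It does not exclude other
maps. De Philippis and Figalli (2017) obtain a normal factor from the
equality case of Caffarelli's theorem, but there the source distribution
is normal by assumption.

In this paper, we show that Caffarelli's property characterizes the
normal distribution in every dimension $n\ge2$. We assume only that the
density is {\it regular}: locally bounded, positive and continuous on an
open convex set, and zero elsewhere. Within this class, the multivariate
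problem for the dispersion order is thereby settled. Convex information
always reduces dispersion for normal distributions and for no others, and
partial monotonicity over all nested convex sets holds for none.

The difficulty is that nothing is known about the contractions except
that they exist. We state the result in Section 2 and prove it in two
stages. In Section 3, we study the Lipschitz statistics of largest
variance and show that they are linear, normal, and independent of the
remaining coordinates. An example shows that real-valued statistics
cannot yield full normality. In Section 4, we remove a remote half-plane
and use the near rigidity of the resulting contraction to show that the
remaining factor is normal too. Section 5 discusses what is left open.

\section{The dispersion order under convex conditioning}

Let $X$ be a random vector in $\R^n$ with law $\mu$. We call $\mu$
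{\it regular} if it has a density $\rho$ that is locally bounded on
$\R^n$, positive and continuous on an open convex set $\Omega$, and zero
outside $\Omega$. All log-concave densities and all positive continuous
densities on $\R^n$ define regular laws. No moments are assumed. When
$\mu(A)>0$, let $\mu_A$ be the law of $X$ given $X\in A$.

A {\it contraction} is a map $T:\R^n\to\R^d$ with
$|T(x)-T(x')|\le|x-x'|$. A contraction defined on a subset extends to
$\R^n$ by Kirszbraun's theorem. We write $\nu\preceq\mu$ if $\nu$ is the
law of $T(X)$ for some contraction $T$. This relation is transitive. It
is also {\it closed}: if $T_j$ carries $\mu_j$ to $\nu_j$, the Lipschitz
constants have upper limit at most 1, and $\mu_j\to\mu$, $\nu_j\to\nu$
weakly, then $\nu\preceq\mu$. Indeed, tightness bounds $T_j(0)$, and the
Arzel\`a--Ascoli theorem gives a limiting map.

\begin{thm}
\label{main}
Let $\mu$ be a regular law on $\R^n$ with $n\ge2$. Then
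\begin{equation}
\label{C}
\mu_A\preceq\mu\quad\mbox{for every open convex $A$ with $\mu(A)>0$}
\end{equation}
if and only if $\mu$ is normal.
\end{thm}

Sufficiency is Caffarelli's theorem, which we use in the form stated by
Kim and Milman (2012): if $\mu$ is a nondegenerate normal law, $V$ is
convex, and $\nu$ is a probability measure proportional to $e^{-V}\mu$,
then $\nu\preceq\mu$. Take $V=j\dist(\cdot,A)$ and let $j\to\infty$. The
new assertion is necessity. We record two consequences before proving it.

\begin{cor}
Let $\mu$ be regular and $n\ge2$. Every open convex $B\ne\R^n$ with
$\mu(B)>0$ contains an open convex $A$ with $\mu(A)>0$ for which
$\mu_A\preceq\mu_B$ fails.
\end{cor}

\pf The law $\mu_B$ is regular and is not normal. \done

\begin{cor}
\label{stable}
For $n\ge2$ and $\eps>0$, there is $\delta>0$ with the following
property. Let $\mu$ be log-concave on $\R^n$ with mean zero and identity
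covariance. If every convex conditioning of $\mu$ is a
$(1+\delta)$-Lipschitz image of $\mu$, then $\mu$ is within $\eps$ of the
standard normal law in total variation.
\end{cor}

\pf These log-concave laws have uniformly bounded fourth moments and form
a weakly compact set. On this set, weak convergence implies convergence
in total variation (Cule and Samworth, 2010). Counterexamples with
$\delta\to0$ would thus have a non-normal limit. The limit satisfies
(\ref{C}) because $\preceq$ is closed, contrary to Theorem \ref{main}.
\done

\subsection{Perturbations of the variance}

Let $\cB$ be the Banach space of $C^2$ functions $\psi$ on $\R$ with
$\psi(0)=0$ and $\|\psi\|=\max\{\sup|\psi'|,\sup|\psi''|\}<\infty$. For
$\psi\in\cB$, we always write $k(t)=t^2+\psi(t)$. For a real variable $W$
with law $m$ and finite variance, define the uncertainty measure
\[
J_\psi(W)=J_\psi(m)=Ek(W-EW)=\var(W)+E\psi(W-EW).
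\]
A contraction $h$ of the line satisfies $\var\,h(W)\le\var(W)$, with
equality only if $h$ is an isometry on the support of $W$. The first
lemma extends this to small $\psi$.

\begin{lem}
\label{unfold}
Let $W$ have finite variance and a continuous distribution function $F$,
with $F(\alpha)=1/4$ and $F(\beta)=3/4$. If
$\|\psi\|\le(\beta-\alpha)/16$, then every contraction $h:\R\to\R$
satisfies
\[
J_\psi(h(W))\le\max\{J_\psi(W),J_\psi(-W)\}
-\tfrac12\{\var(W)-\var\,h(W)\}.
\]
\end{lem}

\pf Replacing $W$ and $h(t)$ by $-W$ and $h(-t)$ if necessary, assume
$h(\beta)\ge h(\alpha)$. The functions $u(t)=t-h(t)$ and $v(t)=t+h(t)$
are nondecreasing. By Hoeffding's covariance formula, the loss of
variance is
\[
D=\cov\{u(W),v(W)\}
=\iint F(s\wedge t)\{1-F(s\vee t)\}u'(s)v'(t)\,ds\,dt .
\]
For $t\in[\alpha,\beta]$ the kernel is at least $\min\{F(s),1-F(s)\}/4$,
and $v(\beta)-v(\alpha)\ge\beta-\alpha$. Hence, with $t_0$ a median,
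\[
D\ge\frac{\beta-\alpha}{4}E|u(W)-u(t_0)|
\ge\frac{\beta-\alpha}{8}E|u(W)-Eu(W)|.
\]
The terms involving $\psi$ in $J_\psi(h(W))$ and $J_\psi(W)$ differ by at
most $\|\psi\|E|u(W)-Eu(W)|\le D/2$. \done

Let $m$ be a nondegenerate centered law with finite variance. Let $w$
satisfy $\int(1+t^2)|w|\,dm<\infty$ and $\int w\,dm=0$. We say that laws
$m_\eta$ leave $m$ in the {\it direction} $w$ if
\[
\int\chi\,dm_\eta=\int\chi\,dm+\eta\int\chi w\,dm+o(\eta)
\]
for every continuous $\chi$ of at most quadratic growth. Taylor's formula
then gives $J_\psi(m_\eta)=J_\psi(m)+\eta\Lambda_{m,w}(\psi)+o(\eta)$,
where
\begin{equation}
\label{Lambda}
\Lambda_{m,w}(\psi)=\int kw\,dm-\int k'\,dm\int tw(t)\,m(dt).
\end{equation}
This is a continuous affine function of $\psi$. We need the directions
\[
w_\infty(t)=t,\qquad w_a(t)=|t-a|^{-1}-\int|s-a|^{-1}m(ds),
\]
the latter when $m$ is concentrated on one side of $a\in\R$. They are
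used only when the integrability condition above holds.

\begin{lem}
\label{stein}
Let $W$ have law $m$. If $\Lambda_{m,w_\infty}$ vanishes on $\cB$, then
$W$ is normal. If $\Lambda_{m,w_a}$ vanishes on $\cB$ for a finite $a$,
then $|W-a|$ has a gamma distribution.
\end{lem}

\pf Put $b=\int tw\,dm$. Since $w$ is strictly monotone on an interval
carrying $m$, we have $b\ne0$. The linear part of (\ref{Lambda})
vanishes, so $\int\psi w\,dm=b\int\psi'\,dm$ for all smooth compactly
supported $\psi$. That is, $bm'=-wm$ in the sense of distributions.
Solving this equation on the line, or on the open half-line carrying $m$,
gives the result. \done

\section{Real-valued statistics and the normal factor}

Let $\cL=\{m\mbox{ on }\R: m\preceq\mu\}$ be the set of laws of the
1-Lipschitz statistics of $X$. In this section, $\mu$ is regular,
$n\ge2$, and we assume only the following consequence of (\ref{C}):
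\begin{equation}
\label{S}
\begin{array}{c}
\mbox{for every open convex $A$ with $\mu(A)>0$ and every contraction}\\
\mbox{$g:\R^n\to\R$, the law of $g$ under $\mu_A$ belongs to $\cL$.}
\end{array}
\end{equation}
The set $\cL$ is weakly closed and is invariant under translation and
reflection.

\begin{lem}
\label{needle}
{\rm(i)} $Ee^{c|X|}<\infty$ for some $c>0$.

{\rm(ii)} Let $e$ be a unit vector and $I$ an open interval with
$x+te\in\Omega$ for $t\in I$. Let $\ell$ be affine and positive on $I$.
A probability law with density proportional to
$\rho(x+te)\ell(t)^{n-1}$ on $I$ belongs to $\cL$.
\end{lem}

\pf (i) Choose $R$ with $P(|X|\le R)>3/4$. Every law in $\cL$ gives mass
greater than $3/4$ to some interval of length $2R$. Let $W$ be a
coordinate of $X$ or its negative, and suppose $0<P(W>s)<3/4$. Choose
$s'$ with $P(W>s\mid W>s')=3/4$. By (\ref{S}), the law of $W$ given
$W>s'$ is in $\cL$, and its interval of mass greater than $3/4$ starts to
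the left of $s$. Hence $P(W>s+2R)\le P(W>s)/3$, and the tails are
exponential.

(ii) For $[t_1,t_2]\subset I$, apply (\ref{S}) to the statistic $t$ on
the convex set
\[
\{x+te+y:\ t_1<t<t_2,\ y\perp e,\ |y|<\eta\ell(t)\}.
\]
Let $\eta\to0$, using the continuity of $\rho$, and then let $[t_1,t_2]$
increase to $I$. \done

A centered 1-Lipschitz statistic is bounded by $|X|+E|X|$ in absolute
value. Thus the centered laws in $\cL$ form a weakly compact set, on
which $J_\psi(m)$ is jointly continuous in $\psi$ and $m$. Let $\cM_\psi$
be the nonempty compact set of centered laws that maximize $J_\psi$ over
$\cL$. For $\psi=0$ the maximum is
\[
\sigma^2=\max\{\var\,g(X):\ g:\R^n\to\R\mbox{ is a contraction}\}.
\]
This is the spread constant of Alon, Boppana, and Spencer (1998). They
describe its maximizers on graphs by distance functions, and Lemma
\ref{distance} uses the same idea. Repeated cutting by hyperplanes that
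balance an integral goes back to Payne and Weinberger (1960), and
underlies the localization method of Lov\'asz and Simonovits (1993). For
its relation to extremal Lipschitz functions, see Klartag (2017). Here
Condition (\ref{S}) forces equality at every such cut.

\subsection{Balanced hyperplanes}

Fix $\|\psi\|<1$, a law $m\in\cM_\psi$, and a contraction $f:\R^n\to\R$
such that $f(X)$ has law $m$. A {\it cell} is a nonempty open convex set
$U\subset\Omega$ such that $f$ has law $m$ under $\mu_U$. In particular,
$\Omega$ is a cell. Since $k''>1$, there is a unique $c$ with
$k'(c)=\int k'\,dm$.

\begin{lem}
\label{distance}
For every cell $U$ and $x\in\overline U$,
\[
|f(x)-c|=\dist(x,Z_U),\qquad Z_U=\{z\in\overline U:f(z)=c\}.
\]
Moreover, $\mu(f=c)=0$.
\end{lem}

\pf By (\ref{S}), $f$ maximizes $J_\psi$ among real contractions under
$\mu_U$. Since $k''>1$, every real contraction $g$ on $\overline U$
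therefore satisfies
\begin{equation}
\label{EL}
\int\{k'(f)-k'(c)\}(g-f)\,d\mu_U+\tfrac12\var_{\mu_U}(g-f)\le0 .
\end{equation}
The set $Z_U$ is nonempty by the definition of $c$. The function
$g=c+\operatorname{sign}(f-c)\dist(\cdot,Z_U)$ is a contraction on
$\overline U$, because a segment on which $f-c$ changes sign meets $Z_U$.
As $|g-c|\ge|f-c|$, the integrand in (\ref{EL}) is nonnegative, and it is
positive wherever $g\ne f$. Hence $g=f$ on $\overline U$.

Suppose $z\in\Omega$, $f(z)=c$ and $\nabla f(z)=0$. Put
$g(x)=\max\{f(x),c+r-|x-z|\}$ and let $r\to0$. On the ball $B(z,2r)$ we
have $|f-c|=o(r)$, so $g=f$ outside this ball by the Lipschitz property.
Also $0\le g-f\le2r$, and $g-f\ge r/4$ on $B(z,r/2)$. For $U=\Omega$, the
first term of (\ref{EL}) is then $o(r^{n+2})$, while the second is at
least a positive multiple of $r^{n+2}$. So no such $z$ exists. Since the
gradient of a Lipschitz function vanishes almost everywhere on each level
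set, $\mu(f=c)=0$. \done

Let $\Omega_0$ be the set of $x\in\Omega$ at which $f$ is differentiable
and $f(x)\ne c$. It has full measure and is dense in $\Omega$. If
$x\in\Omega_0\cap\overline U$ and $z$ is a nearest point of $Z_U$, then
$f$ has slope $\pm1$ on the segment from $x$ to $z$. Consequently,
\begin{equation}
\label{foot}
|\nabla f(x)|=1,\qquad z=x-\{f(x)-c\}\nabla f(x)\in\overline U .
\end{equation}
In particular, no law in $\cM_\psi$ has an atom. For $x\in\Omega_0$, let
$L_x$ be the line through $x$ with direction $\nabla f(x)$.

Call $m$ {\it $\psi$-extremal} if it maximizes
$\int|\hat m(s)|^2e^{-s^2}ds$ over $\cM_\psi$, where $\hat m$ is the
characteristic function. This functional is weakly continuous, so
$\psi$-extremal laws exist, and it is strictly convex. From now on we
take $m$ to be $\psi$-extremal. A hyperplane is {\it balanced} for a cell
$U$ if $\int f\,d\mu$ vanishes over the part of $U$ on each side of it.

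\begin{lem}
\label{balanced}
A balanced hyperplane that meets a cell $U$ divides it into two cells. A
hyperplane through $x\in U\cap\Omega_0$ is balanced for $U$ if and only
if it contains $L_x$.
\end{lem}

\pf The laws $m_+$ and $m_-$ of $f$ on the two sides are centered members
of $\cL$, and $m$ is a proper mixture of them. Since $J_\psi$ is affine
on centered laws, both belong to $\cM_\psi$. Strict convexity gives
$m_+=m_-=m$.

If a balanced hyperplane passes through $x$, apply (\ref{foot}) to both
cells. The point $z\ne x$ lies in both closures, so the hyperplane
contains $L_x$. Conversely, let $\theta_0$ be a unit vector orthogonal to
$\nabla f(x)$. The integral of $f\,d\mu$ over
$\{y\in U:\langle y-x,\theta\rangle>0\}$ is odd and continuous in
$\theta$. It therefore has a zero on the great circle through $\theta_0$
and $\nabla f(x)$. By what was just shown, that zero is $\pm\theta_0$.
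\done

\begin{lem}
\label{lines}
At least one of the following holds: {\rm(a)} the lines $L_x$ are all
parallel; {\rm(b)} they all pass through one point $o$; {\rm(c)} $n=2$
and no two distinct lines meet in $\Omega$.
\end{lem}

\pf We apply Lemma \ref{balanced} with $U=\Omega$. Let $n\ge3$. Every
hyperplane containing $L_x$ and $x'\in\Omega_0$ is balanced, so it
contains $L_{x'}$. Hence any two of the lines are coplanar and meet in
projective space. Take two distinct ones, meeting at $o$ and spanning a
plane $\Pi$. Some line of the family is not contained in $\Pi$. Any such
line meets both of the chosen lines, so it passes through $o$. The lines
in $\Pi$ must meet it, so they also pass through $o$. This gives (a) or
(b).

Let $n=2$, and suppose that distinct lines $L_{x_1}$ and $L_{x_2}$ meet
at $o\in\Omega$. Exactly one balanced line passes through each point of
$\Omega_0$, so $o\ne x_1,x_2$. It suffices to show that every line
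through $o$ is balanced, since this implies (b).

Let $F(p,d)$ be the integral of $f\,d\mu$ to the left of the line through
$p$ with direction $d$. It is continuous, and odd in $d$. Suppose
$F(o,d_0)>0$. Label and orient the two lines so that their directions
$d_1,d_2$ occur in the counterclockwise order $d_0,d_1,d_2,-d_0$. For $p$
near $o$, let $d_i(p)$ be the direction near $d_i$ of the line through
$p$ and $x_i$. The odd function $F(x_i,\cdot)$ vanishes only at
$\pm d_i$, so it changes sign there. Thus
$F(p,d_i(p))=F(x_i,d_i(p))$ has opposite signs for $p$ on opposite sides
of $L_{x_i}$. We can therefore choose $p\in\Omega_0$ near $o$ such that
$F(p,\cdot)$ has signs $+,-,+,-$ at $d_0,d_1(p),d_2(p),-d_0$. This gives
three balanced lines through $p$, a contradiction. \done

\subsection{The extremal statistics}

\begin{lem}
\label{structure}
There is $\delta>0$ such that, if $\|\psi\|<\delta$ and the contraction
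$f$ has a $\psi$-extremal law $m$, one of the following holds.

{\rm(i)} $f(x)=\langle e,x\rangle+\mbox{\rm const}$ on $\Omega$ for a
unit vector $e$, the variable $f(X)$ is independent of the projection of
$X$ on $e^\perp$, and $\Lambda_{m,w_\infty}(\psi)=0$.

{\rm(ii)} $f(x)=a\pm|x-o|$ on $\Omega$ for some $a$ and $o$, the variable
$f(X)$ is independent of $(X-o)/|X-o|$, and $\Lambda_{m,w_a}(\psi)=0$.
\end{lem}

\pf Choose $\delta\in(0,1)$ so that, for $\|\psi\|<\delta$, every law in
$\cM_\psi$ gives mass less than $1/2$ to every closed interval of length
$16\delta$. This is possible, since otherwise compactness would produce a
law in $\cM_0$ with an atom.

{\it Step 1: decomposition into segments.} In case (a) of Lemma
\ref{lines}, label each point by its projection along the common
direction. In case (b), label it by its direction from $o$. Consider a
hyperplane parallel to the common direction, or passing through $o$,
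respectively. If it meets a cell, it is balanced for that cell, by Lemma
\ref{balanced}, the density of $\Omega_0$, and continuity. Hence the
intersection of $\Omega$ with finitely many of the corresponding open
half-spaces is a cell or is empty. These intersections form a
$\pi$-system that generates the $\sigma$-field of the label. Thus $f(X)$
is independent of the label.

In case (c), add to the family all its limiting lines. Distinct lines
still do not meet in $\Omega$, and now exactly one passes through each
point of $\Omega$. Each is balanced for every cell that it meets, again
by continuity. If $B(x,r)\subset\Omega$, the sine of the angle between
the lines through $x$ and $x'$ is at most $|x-x'|/r$. Through any point
of $\Omega$, take a short segment $p(s)$, $|s|\le s_0$, transversal to
the lines, and let $e(s)$ be a Lipschitz choice of their unit directions.
The part $U$ of $\Omega$ between the two extreme lines is a cell. By the
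intermediate value theorem, it is the union of the chords
$\{p(s)+te(s):t\in\R\}\cap\Omega$, $|s|<s_0$. The part between any two of
these chords is also a cell, so $f$ is independent of the label $s$ under
$\mu_U$. For almost every $s$, the Jacobian of the coordinates $(s,t)$
is, up to sign,
\[
\ell_s(t)=\det\{e(s),\,p'(s)+te'(s)\}.
\]
It is affine in $t$ and nonzero at $t=0$. It cannot change sign on the
chord, because neighboring chords do not cross it.

In all three cases, then, almost every label specifies an open segment,
possibly unbounded. By the change of variables formula, the arc length
coordinate $W$ on it has conditional density proportional to
$\rho\,\ell^{n-1}$, with $\ell$ affine and positive. The restriction of
$f$ is a contraction $h(W)$ with law $m$.

{\it Step 2: $f$ is affine on each segment.} By the choice of $\delta$,
the quartiles of $W$ differ by more than $16\delta$. By Lemma
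\ref{needle}, the laws of $\pm W$ are in $\cL$, so
$J_\psi(\pm W)\le J_\psi(m)$. Lemma \ref{unfold} now gives
$\var\,h(W)=\var(W)$. Thus $f$ is affine with slope $\pm1$ on almost
every segment. By continuity this holds on every segment, and the sign is
locally constant. In cases (a) and (b) the set of labels is connected.
Since $|\nabla f|\le1$, we obtain the forms of $f$ in (i) and (ii). In
case (c), $f$ is $C^1$ with unit gradient along the chords.

{\it Step 3: stationarity.} Use the value of $f$ as the coordinate on a
segment from Step 1. Then $m$ has density proportional to
$\rho\,\ell^{n-1}$ on the interior $I$ of its support. Up to a factor,
either $\ell(t)=|t-a|$ with $a\notin I$, or $\ell=1$, in which case we
put $a=\infty$. Replace $\ell$ by $(|t-a|+\eta)_+$ or by $(1+\eta t)_+$,
respectively. For small $\eta$ of either sign, the normalized laws belong
to $\cL$ by Lemma \ref{needle}. They leave $m$ in the direction
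$(n-1)w_a$. Here dominated convergence applies because $\rho$ is locally
bounded and $m$ has all moments. Since $m$ is a maximizer,
\begin{equation}
\label{stat}
\Lambda_{m,w_a}(\psi)=0 .
\end{equation}
This finishes cases (a) and (b).

{\it Step 4: case {\rm(c)} reduces to {\rm(a)} or {\rm(b)}.} Let $K(t)$
be $k(t)-t\int k'\,dm$ minus its mean under $m$. It is strictly convex,
tends to $+\infty$ at both ends, and has mean zero. So it has the sign of
$(t-t_1)(t-t_2)$ for some $t_1<t_2$. Equation (\ref{stat}) says
$\int Kw_a\,dm=0$. Suppose that this holds for two values $a\ne a'$. Then
$K$ is orthogonal to
\[
\frac{(t-t_1)(t-t_2)}{(t-a)(t-a')},
\]
which on $I$ is a linear combination of $1$, $w_a$ and $w_{a'}$. A factor
is omitted from the denominator if its root is $\infty$. But the product
of this function with $K$ has one sign on $I$ and at most two zeros.
Hence the same $a$ occurs for almost every chord, in every chart.

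Orient $e(s)=\nabla f(p(s))$. If $a=\infty$, then $\ell_s$ is constant,
so $e'(s)=0$ almost everywhere. If $a$ is finite, put
$o(s)=p(s)+\{a-f(p(s))\}e(s)$. Almost everywhere,
\[
\langle e(s),o'(s)\rangle=0,\qquad
\det\{e(s),o'(s)\}=\ell_s\bigl(a-f(p(s))\bigr)=0 .
\]
Thus either $\nabla f(x)$ or $x+\{a-f(x)\}\nabla f(x)$ is locally
constant, and hence constant, on $\Omega$. These are cases (a) and (b).
\done

Call $o\in\R^n$ a {\it center} if $|X-o|$ is independent of
$(X-o)/|X-o|$.

\begin{lem}
\label{centers}
There are at most countably many centers, and $|X-o|$ does not have a
gamma distribution for any center $o$.
\end{lem}

\pf Let $o$ be a center. On $\Omega\setminus\{o\}$, the radius ranges
over an interval $(r_0,r_1)$ and the direction over an open subset
$\Theta$ of the sphere. Since $\Omega$ is the interior of the support,
independence gives $\Omega\setminus\{o\}=o+(r_0,r_1)\Theta$. It also
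gives $\rho(o+r\theta)=G(r)H(\theta)$, with $G$ and $H$ positive and
continuous.

If $\Omega$ is bounded, then $r_1<\infty$, and $|X-o|$ is not gamma. In
some ball with rational center and radius, $\partial\Omega$ coincides
with a nonempty piece of a sphere about $o$. That ball determines $o$, so
there are only countably many centers.

Let $\Omega$ be unbounded, so that $r_1=\infty$. We claim that the
following is impossible:
\begin{equation}
\label{flat}
\mbox{for every $M$,}\qquad
\sup_{R^2\le r^2\le R^2+M^2}|G(r)/G(R)-1|\to0\quad(R\to\infty).
\end{equation}
Indeed, take $\theta\in\Theta$ and a unit vector $e\perp\theta$. Apply
Lemma \ref{needle} with $\ell=1$ to the segment $o+R\theta+te$, $|t|<M$.
Under (\ref{flat}), the resulting laws tend to the uniform law on
$(-M,M)$. This gives $M^2/3\le\sigma^2$ for every $M$, which is absurd.
Since $G(r)=Cr^\alpha e^{-\beta r}$ satisfies (\ref{flat}), $|X-o|$ is
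not gamma.

Suppose that $o'\ne o$ is a second center, with factors $\tilde G$ and
$\tilde H$. Choose $\theta\in\Theta$ not parallel to $o'-o$. For large
$R$ we have $o'+R\theta\in\Omega$, so $\theta$ is in the domain of
$\tilde H$ too. Starting from $o+R\theta$, move $x$ on the sphere about
$o'$ along the tangential component of $o'-o$. The length of this
component has a positive limit as $R\to\infty$, and
\[
|x-o|^2=|x-o'|^2+2\langle x,o'-o\rangle+\mbox{const}.
\]
So $|x-o|^2$ covers $[R^2,R^2+M^2]$ along a path whose length is bounded
in $R$. On this path $\tilde G(|x-o'|)$ is constant, and the directions
from both centers tend uniformly to $\theta$. Comparing the two
factorizations of $\rho$ gives (\ref{flat}). Hence there is at most one
center. \done

\begin{thm}
\label{factor}
Let $\mu$ be a regular law on $\R^n$, $n\ge2$, that satisfies
{\rm(\ref{S})}. Every contraction $f:\R^n\to\R$ with
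$\var\,f(X)=\sigma^2$ has the form
$\langle e,x\rangle+\mbox{\rm const}$ on $\Omega$, where $|e|=1$. The
variable $\langle e,X\rangle$ is normal and is independent of the
projection of $X$ on $e^\perp$.
\end{thm}

\pf Say that a unit vector $e$ splits if $\langle e,X\rangle$ is
independent of the projection on $e^\perp$. Suppose that $e$ and $e'$
split and are neither parallel nor orthogonal. The projection of $X$ on
their span then has independent coordinates in two orthonormal bases. The
Darmois--Skitovich theorem states that if two linear forms in independent
variables are independent, each variable occurring in both is normal
(Kagan, Linnik, and Rao, 1973, Chapter 3). So $\langle e,X\rangle$ is
normal. Hence at most $2n$ splitting vectors give a non-normal variable.

Together with Lemma \ref{centers}, this shows that only countably many
pairs $(m,w)$ with $m$ non-normal occur in Lemma \ref{structure} as
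$\psi$ varies. By Lemmas \ref{stein} and \ref{centers}, none of the
corresponding affine functions $\Lambda_{m,w}$ is identically zero. Their
zero sets are closed and nowhere dense in $\cB$. By Baire's theorem,
$\cM_\psi$ contains a normal law for a dense set of $\psi$ in the ball
$\|\psi\|<\delta$.

That normal law has variance at most $\sigma^2$, and $k$ is convex. For
these $\psi$ we therefore have $J_\psi(m)\le J_\psi(N(0,\sigma^2))$ for
every $m\in\cL$. For $m\in\cM_0$, this reads
\[
\int\psi\,dm\le\int\psi\,dN(0,\sigma^2).
\]
By continuity the inequality holds on the whole ball, and replacing
$\psi$ by $-\psi$ makes it an equality. Thus $\cM_0=\{N(0,\sigma^2)\}$,
and this law is $0$-extremal. Apply Lemma \ref{structure} with $\psi=0$
to $f-Ef(X)$. Alternative (ii) is excluded because a normal variable is
unbounded on both sides. \done

Condition (\ref{S}) does not imply that $\mu$ is normal. Let $\mu$ be the
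standard normal law $\gamma_n$ conditioned on the slab $|x_n|<1$. By
Caffarelli's theorem, $\mu_A\preceq\gamma_n$ for every convex $A$ of
positive probability. By the Gaussian isoperimetric inequality (Borell,
1975), a law $m$ on $\R$ with $m\preceq\gamma_n$ satisfies
$m\preceq\gamma_1$. Finally, $\gamma_1\preceq\mu$ through the first
coordinate. So (\ref{S}) holds, and the rest of the proof has to use the
vector-valued maps.

\section{Normality of the remaining factor}

Assume now that $\mu$ is regular and satisfies (\ref{C}), with $n\ge2$.
By Theorem \ref{factor}, after a rigid motion and a change of scale,
\[
X=(\xi,Y),\qquad \mu=\gamma\otimes\nu,\qquad EY=0,\qquad\sigma=1,
\]
where $\gamma=N(0,1)$. Then $\Omega=\R\times\Omega'$, and $\nu$ is a
regular law on $\R^{n-1}$ with density proportional to $\rho(0,y)$.

\begin{lem}
\label{inherit}
The law $\nu$ satisfies {\rm(\ref{C})}.
\end{lem}

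\pf Let $B$ be open and convex with $\nu(B)>0$. Let the contraction
$T=(f,h)$ carry $\mu$ to $\gamma\otimes\nu_B$. By Theorem \ref{factor},
$f=\langle e,\cdot\rangle$ on $\Omega$. Both $e$ and the first coordinate
vector $e_1$ belong to the eigenspace of $\cov(X)$ for its largest
eigenvalue, which is 1. If $e\ne e_1$, Theorem \ref{factor} therefore
applies to the direction of $e-e_1$. The reflection that exchanges $e$
and $e_1$ then preserves $\mu$. Composing with it, we may assume
$f(x,y)=x$ on $\Omega$. Now $|T(x,y)-T(0,y)|\le|x|$ forces
$h(x,y)=h(0,y)$ on $\Omega$. Hence $h(0,\cdot)$ carries $\nu$ to $\nu_B$.
\done

By induction on $n$, it remains to prove Theorem \ref{main} for $n=2$. If
$\var(Y)=1$, then $Y$ is normal by Theorem \ref{factor}. For the rest of
the section, we assume that $n=2$ and $\var(Y)=\tau^2<1$.

\begin{lem}
\label{cheeger}
There is a constant $C$ such that every 2-Lipschitz map $v:\R^2\to\R^2$
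satisfies $E|v(X)|^2\le CE|v(X)|+4\{E|v(X)|\}^2$.
\end{lem}

\pf Let $p$ and $F$ be the density and distribution function of $\nu$.
Let $c_0>0$ be the minimum of $p$ on the interval $I_0$ between the
quantiles $1/5$ and $4/5$. Suppose $1/2\le F(y)<1$. Take an upper
half-line $B$, or $B=\R$, with $\nu(B)=2\{1-F(y)\}$, and a contraction
$h$ carrying $\nu$ to $\nu_B$. The median of $\nu_B$ is $y$, and
$\nu(I_0)=3/5$. For small $r>0$, the function $h$ therefore takes on
$I_0$ both a value below $y$ and a value above $y+r$. Hence
$\nu_B((y,y+r))\ge c_0r$. Letting $r\to0$, and treating the other tail in
the same way, we find
\[
p\ge2c_0\min(F,1-F).
\]
This is the usual criterion for Cheeger's inequality (Bobkov and
Houdr\'e, 1997). With $y_0$ the median, it gives
\[
E|g(Y)-g(y_0)|\le\int|g'|\min(F,1-F)\,dy\le E|g'(Y)|/(2c_0).
\]
The same kind of bound holds for $\gamma$. Applying the two in turn gives
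$E|g(X)-Eg(X)|\le C'E|\nabla g(X)|$. Take $g=|v|^2$, for which
$|\nabla g|\le4|v|$. The result follows because
$g(X)\le4\{E|v(X)|\}^2$ with probability at least $1/2$. \done

\subsection{Removing a remote half-plane}

Let $\phi$ and $\bar\Phi$ be the density and the upper tail of $\gamma$.
Fix a real $\lambda$ with $Ee^{3|\lambda Y|}<\infty$. By Lemma
\ref{needle}, all small $\lambda$ qualify. Put
\[
A_t=\{(x,y):x+\lambda y/t<t\},\qquad\eps=1-\mu(A_t),
\]
and let $t\to\infty$. Implicit constants below may depend on $\mu$ and
$\lambda$, but not on $t$.

The ratio $\bar\Phi(t-\lambda y/t)/\bar\Phi(t)$ tends to $e^{\lambda y}$.
For $t\ge1$ it is at most $e^{2|\lambda y|}$, because the normal hazard
rate is increasing and is at most $t+1/t$ at $t$. By dominated
convergence,
\[
\eps\asymp\bar\Phi(t)\asymp\phi(t)/t .
\]
For the same reason, the second marginal $\nu_t$ of $\mu_{A_t}$ leaves
$\nu$, with parameter $\eps$, in the direction
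\begin{equation}
\label{tilt}
w^\lambda(y)=1-e^{\lambda y}/Ee^{\lambda Y}.
\end{equation}
Also $E(Y^2;X\notin A_t)=O(\eps)$, and splitting at $|\xi|=2t$ gives
$E(\xi^2;X\notin A_t)=O(\eps t^2)$. So the first and second moments of
$\mu_{A_t}$ and $\mu$ differ by $O(\eps t^2)$.

Let $T=(f,h)$ be any contraction carrying $\mu$ to $\mu_{A_t}$. Inside
expectations, functions on the plane are evaluated at $X$. We first show
that $T$ is close to an isometry.

\begin{lem}
\label{rigid}
After replacing $T(x,y)$ by $T(-x,y)$ if necessary, there is a sign
$s=s(t)\in\{-1,1\}$ such that
\[
E(f-\xi)^2=O(\eps t^2),\qquad E|h-sY|=O(\eps t^4).
\]
\end{lem}

\pf Put $\Delta=\eps t^2$ and $D(z,z')=|z-z'|^2-|Tz-Tz'|^2\ge0$. For an
independent copy $X'$, the comparison of moments gives
$ED(X,X')=O(\Delta)$. Fix three closed discs in $\Omega$ such that no
line meets all three. By averaging, we can choose points $z_0,z_1,z_2$,
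one in each disc, such that all $D(z_i,z_j)$ and $ED(z_i,X)$ are
$O(\Delta)$.

Let $M$ and $N$ be the matrices with rows $z_i-z_0$ and $Tz_i-Tz_0$,
$i=1,2$. Both $M$ and $M^{-1}$ are bounded in $t$. Polarization gives
\[
NN^\top=MM^\top+O(\Delta),\qquad
N(Tz-Tz_0)=M(z-z_0)+O\Bigl(\Delta+\sum_iD(z_i,z)\Bigr).
\]
By the first relation, $N^{-1}M$ is within $O(\Delta)$ of an orthogonal
matrix $Q$. By the second, $E|TX-QX-b|=O(\Delta)$ for some vector $b$.
Taking means gives $b=O(\Delta)$. Thus $v=T-Q$ satisfies
$E|v|=O(\Delta)$, and Lemma \ref{cheeger} gives $E|v|^2=O(\Delta)$.

Next, $E(|X||v|)=O(\Delta t^2)$. To see this, split at $|X|=Ct^2$ with
$C$ large, and use the Cauchy--Schwarz inequality and the exponential
moment on the outer part. With $\Sigma=\operatorname{diag}(1,\tau^2)$,
comparing the second moments of $TX$ and $QX$ now gives
$Q\Sigma-\Sigma Q=O(\Delta t^2)$. Since $\tau\ne1$, the matrix $Q$ is
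within $O(\Delta t^2)$ of a matrix $\operatorname{diag}(\pm1,\pm1)$. The
symmetry of $\gamma$ lets us make the first sign positive. Both estimates
follow, as $(\Delta t^2)^2=o(\Delta)$. \done

These errors are larger than the effect (\ref{tilt}) that we want to
detect, which has order $\eps$. The next lemma supplies the sharper
estimate.

\begin{lem}
\label{key}
Let $q(x)=\int|h(x,y)-sy|\,\nu(dy)$. Then $\int q^2\,d\gamma=o(\eps)$.
\end{lem}

\pf For a Lipschitz function $g$ on $\R$, integration by parts gives
$\int x^2g^2d\gamma=\int(g^2+2xgg')\,d\gamma$. Hence
\begin{equation}
\label{hardy}
\int x^2g^2\,d\gamma\le2\int g^2\,d\gamma+4\int(g')^2\,d\gamma .
\end{equation}
Put $u(x,y)=x-f(x,y)$, and denote partial derivatives by subscripts.
Since $f_x^2+h_x^2\le1$,
\begin{equation}
\label{strain}
u_x^2+h_x^2\le2u_x\quad\mbox{almost everywhere.}
\end{equation}
By Lemma \ref{rigid}, $Eu^2=O(\eps t^2)$. Consequently
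\[
Eu_x=E(\xi u)=\tfrac12(Eu^2+1-Ef^2)=O(\eps t^2).
\]
Applying (\ref{hardy}) for each $y$, and also Chebyshev's inequality, we
obtain
\begin{equation}
\label{far}
E(u^2;|\xi|>t/2)=O(\eps),\qquad P(|u|>t/4)=O(\eps).
\end{equation}

We next bound the part of $Eu_x$ that comes from $|\xi|\ge t-1$. Let
$t>8$ and $\chi(x)=\frac12(|x|-t+2)_+^2$. Then $\chi'$ is 1-Lipschitz and
vanishes for $|x|\le t/2$. Taylor's formula on the event $|\xi|>t/2$
gives
\[
E\{\chi'(\xi)u\}\le\{E\chi(\xi)-E\chi(f)\}
+E\{\chi(f);|\xi|\le t/2\}+\tfrac12E(u^2;|\xi|>t/2).
\]
Note that $\chi\le2$ on $[-t,t]$ and that
$E\{\chi(\xi);|\xi|>t\}=O(\eps)$. The variable $f$ has the law of $\xi$
given $X\in A_t$. So the first term on the right is at most
$E\{\chi(\xi);X\notin A_t\}=O(\eps)$. The second is at most
$2P(|u|>t/4)+E\{\chi(f);|f|>t\}=O(\eps)$. The third is $O(\eps)$ by
(\ref{far}).

Integration by parts turns the left side into $E\{\omega(\xi)u_x\}$,
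where
\[
\omega(x)=\frac1{\phi(x)}\int_{|x|}^\infty\chi'(r)\phi(r)\,dr\ge0 .
\]
For $|x|\ge t-1$, we have $\omega(x)\ge(|x|-t+2)/(|x|+1)\ge1/t$. Since
$u_x\ge0$, it follows that $E(u_x;|\xi|\ge t-1)=O(\eps t)$. The function
$q$ is 1-Lipschitz, and $q'(x)^2\le\int h_x^2\,d\nu$ almost everywhere.
By (\ref{strain}),
\begin{equation}
\label{outer}
\int_{|x|\ge t-1}(q')^2\,d\gamma=O(\eps t).
\end{equation}

Let $\kappa$ be the maximum of $q$ on $|x|\le t-1$. By the Lipschitz
property and Lemma \ref{rigid},
\[
\tfrac14\min(\kappa,1)^2\phi(t-1)\le\int q\,d\gamma=O(\eps t^4).
\]
As $\phi(t-1)=e^{t-1/2}\phi(t)$, this gives $\kappa=O(t^2e^{-t/2})$.
Therefore
\[
\int\min(q,\kappa)^2\,d\gamma\le\kappa\int q\,d\gamma=o(\eps).
\]
The remainder $g=(q-\kappa)_+$ vanishes for $|x|\le t-1$. By
(\ref{hardy}) and (\ref{outer}),
$\{(t-1)^2-2\}\int g^2d\gamma=O(\eps t)$. So $\int g^2d\gamma=O(\eps/t)$,
and the lemma follows. \done

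\noindent{\sc Proof of Theorem \ref{main}}. It remains to show that $Y$
is normal. Let $\alpha<\beta$ be its quartiles, and fix $\psi\in\cB$ with
\begin{equation}
\label{psi}
\|\psi\|\le(\beta-\alpha)/16,\qquad J_\psi(Y)\ge J_\psi(-Y).
\end{equation}
Define
\[
\bar h(x)=\int h(x,y)\,\nu(dy),\qquad
d(x)=\int k'\{h(x,y)-\bar h(x)\}\,\nu(dy)-Ek'(sY).
\]
Since $EY=0$, we have $|\bar h|\le q$ and $|d|\le2q\sup|k''|$. Expand $k$
about $h-\bar h(\xi)$, and use the fact that $\bar h(\xi)-Eh$ has mean
zero. This gives
\begin{align*}
J_\psi(\nu_t)=Ek(h-Eh)
&=Ek\{h-\bar h(\xi)\}+E[d(\xi)\{\bar h(\xi)-Eh\}]
+O\{\var\,\bar h(\xi)\}\\
&=\int J_\psi(h(x,Y))\,\gamma(dx)+o(\eps),
\end{align*}
where the last step is Lemma \ref{key}. For each $x$, the map
$h(x,\cdot)$ is a contraction of the line. By Lemma \ref{unfold} and
(\ref{psi}), the integrand is at most $J_\psi(Y)$. Hence
$J_\psi(\nu_t)\le J_\psi(\nu)+o(\eps)$, and (\ref{tilt}) yields
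\[
\Lambda_{\nu,w^\lambda}(\psi)\le0 .
\]
This holds for all small $\lambda$ of either sign. As $\lambda\to0$, the
function $w^\lambda(y)/\lambda$ tends to $-y$ in
$L^1((1+y^2)\nu(dy))$. Therefore $\Lambda_{\nu,w_\infty}(\psi)=0$.

The difference $J_\psi(Y)-J_\psi(-Y)$ is continuous and linear in $\psi$,
so the set defined by (\ref{psi}) has nonempty interior. The affine
function $\Lambda_{\nu,w_\infty}$ thus vanishes on all of $\cB$. By Lemma
\ref{stein}, $Y$ is normal. This proves the theorem for $n=2$, and Lemma
\ref{inherit} gives it for every $n\ge3$ by induction. \done

\section{Discussion}

The proof shows why the line is exceptional. There, no cut balances a
monotone statistic. In higher dimensions a balanced hyperplane passes
through every point, and an extremal statistic must remain extremal on
both sides of it. Theorem \ref{main} also shows that the symmetry
assumption on the perturbation in Kim and Milman (2012) cannot be dropped
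for any of their non-normal distributions in dimension at least two,
whatever map is used.

Several questions remain. We have not treated singular laws, or densities
that are not regular. Section 4 reduces the planar case to strips and
half-planes, but Section 3 uses general convex sets, and we do not know
whether half-spaces alone suffice in (\ref{C}). Corollary \ref{stable}
gives no rate, and its constant may depend on the dimension. Finally, our
results concern the dispersion order itself. A single uncertainty measure
can decrease under every convex conditioning of a non-normal law, as the
Shannon entropy does for the uniform distribution on a convex body.

\vspace{2ex}
\noindent{\bf\large References}
\begin{enumerate}
\item Alon, N., Boppana, R., and Spencer, J. (1998). An asymptotic
isoperimetric inequality. {\it Geometric and Functional Analysis}
{\bf 8}, 411--436.

\item Ammari, B. and Figalli, A. (2026). A dimension-free interpolation
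of Caffarelli's contraction theorem. arXiv:2605.24443.

\item Bobkov, S.G. and Houdr\'e, C. (1997). Isoperimetric constants for
product probability measures. {\it Annals of Probability} {\bf 25},
184--205.

\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space.
{\it Inventiones Mathematicae} {\bf 30}, 207--216.

\item Burdett, K. (1996). Truncated means and variances. {\it Economics
Letters} {\bf 52}, 263--267.

\item Caffarelli, L.A. (2000). Monotonicity properties of optimal
transportation and the FKG and related inequalities. {\it Communications
in Mathematical Physics} {\bf 214}, 547--563.

\item Chen, J. (2013). A partial order on uncertainty and information.
{\it Journal of Theoretical Probability} {\bf 26}, 349--359.
arXiv:1108.1505.

\item Cule, M. and Samworth, R. (2010). Theoretical properties of the
log-concave maximum likelihood estimator of a multidimensional density.
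{\it Electronic Journal of Statistics} {\bf 4}, 254--270.

\item De Philippis, G. and Figalli, A. (2017). Rigidity and stability of
Caffarelli's log-concave perturbation theorem. {\it Nonlinear Analysis}
{\bf 154}, 59--70.

\item Fradelizi, M., Gavalakis, L., and Rapaport, M. (2026). Entropic
analogues of Gr\"unbaum's inequality. arXiv:2607.23269.

\item Giovagnoli, A. and Wynn, H.P. (1995). Multivariate dispersion
orderings. {\it Statistics \& Probability Letters} {\bf 22}, 325--332.

\item Kagan, A.M., Linnik, Yu.V., and Rao, C.R. (1973).
{\it Characterization Problems in Mathematical Statistics}. New York:
Wiley.

\item Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's
contraction theorem via (reverse) heat flow. {\it Mathematische Annalen}
{\bf 354}, 827--862.

\item Klartag, B. (2017). Needle decompositions in Riemannian geometry.
{\it Memoirs of the American Mathematical Society} {\bf 249}, no.~1180.

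\item Kolesnikov, A.V. (2001). On diffusion semigroups preserving the
log-concavity. {\it Journal of Functional Analysis} {\bf 186}, 196--205.

\item Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex
body and an improved volume algorithm. {\it Random Structures \&
Algorithms} {\bf 4}, 359--412.

\item Mailhot, L. (1987). Ordre de dispersion et lois tronqu\'ees.
{\it C. R. Acad. Sci. Paris, S\'er. I Math.} {\bf 304}, 499--501.

\item Payne, L.E. and Weinberger, H.F. (1960). An optimal Poincar\'e
inequality for convex domains. {\it Archive for Rational Mechanics and
Analysis} {\bf 5}, 286--292.

\item Rademacher, L. (2012). On the monotonicity of the expected volume
of a random simplex. {\it Mathematika} {\bf 58}, 77--91.

\item Ruan, Y. (2027). A contraction criterion for monotone
measure-preserving maps via convex-order projection. arXiv:2612.51013.
\end{enumerate}

\end{document}
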